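\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal M}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf SHARP GROWTH EXPONENTS FOR MOMENTS OF}\\
\vspace{3mm}
{\bf NONCOMMUTATIVE POLYNOMIAL MARTINGALES}\\
\vspace{6mm}
{\bf Abstract.}
\end{center}

Ostrovsky and Sirota bounded the $L_p$ norm of a polynomial martingale of degree $d$ through the $\ell_2$ norm of its coefficients and the $L_{dp}$ norms of the differences, with a constant independent of the length $n$. We find how far this estimate extends to {\it noncommuting} differences.

Fix $d$ and $2\le p<\infty$, and let a permutation $\pi$ prescribe the time order of the factors. The best constant over all tracial probability spaces is $n^{\nu(\pi)/2}$, up to constants and a power of $\ln n$, where $\nu(\pi)$ is the {\it matching number} of an explicit graph. For $d\le5$ there is no logarithm. The constant stays bounded for exactly $2^{d-1}$ of the $d!$ orders. The lower bound comes from permutation matrices.

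The same exponent governs the operator norm for uniformly bounded random matrices, up to logarithms of $n$ and of the matrix size. If every factor has its own filtration, the exponent is $\fl{d/2}/2$, already for real variables.

\section{Introduction. Notations. The problem. Announcement of results.}

Let $(\M,\tau)$ be a noncommutative probability space, that is, a von Neumann algebra with a normal faithful tracial state, and put $|x|_p=[\tau((x^*x)^{p/2})]^{1/p}$. Let $F(0)\subset F(1)\subset\dots\subset F(n)$ be a filtration of unital von Neumann subalgebras, with trace preserving conditional expectations $E_i$. For each $m=1,\dots,d$ let $\xi(1,m),\dots,\xi(n,m)$ be martingale differences:
\[
E_i\,\xi(i,m)=\xi(i,m),\qquad E_{i-1}\,\xi(i,m)=0. \tag{1.1}
\]
Ordinary martingales are included, with $\tau={\bf E}$. So are martingales of $L\times L$ random matrices, with $\tau=L^{-1}{\bf E}\,{\rm Tr}$. We assume $n\ge d$ throughout.

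For a permutation $\pi$ of $\{1,\dots,d\}$ denote by $I(\pi,n)$ the set of all $\vec i\in\{1,\dots,n\}^d$ such that $i_a<i_c$ whenever $\pi(a)<\pi(c)$. Given complex numbers $b(\vec i)$, put
\[
Q=Q(\pi,n,b)=\sum_{\vec i\in I(\pi,n)}b(\vec i)\,\xi(i_1,1)\,\xi(i_2,2)\cdots\xi(i_d,d) \tag{1.2}
\]
and $\|b\|^2=\sum|b(\vec i)|^2$. For every $\pi$ this polynomial is free of diagonal terms and is a martingale in $n$. If the factors commute, all permutations give the same class of polynomials.

We fix finite positive exponents $p,p_1,\dots,p_d$ with
\[
\sum_{m=1}^d\frac1{p_m}=\frac1p\le\frac12,\qquad \rho:=\max_m p_m, \tag{1.3}
\]
the basic choice being $p_m=dp$, and write
\[
\mu_m(r)=\max_i|\xi(i,m)|_r,\qquad V=\prod_{m=1}^d\mu_m(p_m).
\]
By $C(d)$ we denote various constants that depend only on $d$.

\vspace{3mm}
{\bf Our aim is to find the growth in $n$ of the least constant $U(\pi,n)$ for which}
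\[
|Q(\pi,n,b)|_p\le U(\pi,n)\cdot\|b\|\cdot V \tag{1.4}
\]
{\bf holds for all spaces, filtrations, differences and coefficients.}

\vspace{3mm}
For real variables and $p_m=dp$, Ostrovsky \cite{O} proved (1.4) with the constant $C(d)p^d$. Ostrovsky and Sirota \cite[Theorem 2.1]{OS} lowered it to $C(d)(p/\ln p)^d$. The dependence on $p$ can be lowered further in a routine way: the same induction, run with Rio's inequality \cite{Rio}, gives $C(d)p^{d/2}$. All these constants are independent of $n$. We show exactly when this independence survives without commutativity, and which power of $n$ appears otherwise.

Define a graph $G(\pi)$ on the positions $1,\dots,d$. Two positions $a<c$ are joined if a factor later than both stands between them:
\[
\pi(m)>\max(\pi(a),\pi(c))\quad\mbox{for some } m \mbox{ with } a<m<c. \tag{1.5}
\]
Let $\nu(\pi)$ be the largest number of pairwise disjoint edges of $G(\pi)$.

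\vspace{2mm}
{\it We prove that for every $\pi$ and all exponents satisfying (1.3)}
\[
\fl{n/d}^{\nu(\pi)/2}\ \le\ U(\pi,n)\ \le\ C(d)\,(\rho+\ln n)^d\,n^{\nu(\pi)/2}. \tag{1.6}
\]
{\it The term $\ln n$ may be omitted if $d\le5$, if $\nu(\pi)=0$, or if $\nu(\pi)=(d-1)/2$. In particular, $U(\pi,n)$ is bounded in $n$ if and only if $\pi$ decreases to its minimum and increases after it.}

\vspace{2mm}
For instance, with the exponents fixed, $U\asymp\sqrt n$ for $\pi=(1,3,2)$, and $U\asymp n$ for $\pi=(1,2,5,4,3)$. The reason is that a late factor can conjugate one block of earlier differences onto another. Many different monomials then coincide.

Section 2 contains the upper estimate. Sections 3 and 4 treat different filtrations and random matrices. The examples showing that all these exponents are exact are constructed in Section 5.

The closest earlier work known to us is the following. The linear noncommutative theory is due to Pisier and Xu \cite{PX}, and we use the inequalities of Pisier \cite{P} and of Ricard and Xu \cite{RX}. Time-ordered products of random matrices are estimated in \cite{HNTW} through the smoothness inequality of \cite{BCL}. The easy case $\nu(\pi)=0$ of our upper bound is an argument of the same kind. Polynomial inequalities are known for independent or free variables \cite{HP}, \cite{JPX}, \cite{BLNV}, and under a multi-indexed orthogonality condition \cite{Par}. Expressions with an operator between two increments are also a known difficulty in noncommutative rough path theory \cite{DS}. We know of no earlier determination of the growth in (1.4) for any order with $\nu(\pi)>0$.

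\section{Main result: moment estimates for an arbitrary order of factors.}

We need one more characteristic of $\pi$. The position $m_0=\pi^{-1}(d)$ splits the other positions into a left part and a right part, possibly empty. Let $l$ be the length of the shorter part. Let $\pi'$ be the permutation that records the relative order of the values of $\pi$ on the longer part; for equal lengths take either part. Define $\beta(\emptyset)=\nu(\emptyset)=0$ and
\[
\beta(\pi)=\min\Big(\frac{d-1}2,\ l+\beta(\pi')\Big). \tag{2.1}
\]

\step{Theorem 2.1.} {\it We have $\nu(\pi)=\fl{\beta(\pi)}$. Under condition (1.3),}
\[
U(\pi,n)\le\rho^{d/2}\,n^{\beta(\pi)/2}, \tag{2.2a}
\]
\[
U(\pi,n)\le C(d)\,(\rho+\ln n)^d\,n^{\nu(\pi)/2}. \tag{2.2b}
\]

\step{Proof.}

\step{0. Tools.} Let $x_i$ be noncommutative martingale differences. By \cite[Corollary 3]{RX}, for $2\le r<\infty$
\[
\Big|\sum_i x_i\Big|_r\le\sqrt{r-1}\,\Big(\sum_i|x_i|_r^2\Big)^{1/2}. \tag{2.3}
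\]
By \cite[inequality (0.1)]{P}, for even integers $q>2$
\[
\Big|\sum_i x_i\Big|_q\le5q\,\max\Big\{\Big|\Big(\sum_i x_i^*x_i\Big)^{1/2}\Big|_q,\ \Big|\Big(\sum_i x_ix_i^*\Big)^{1/2}\Big|_q\Big\}. \tag{2.4}
\]
We also use H\"older's inequality, duality and complex interpolation for the spaces $L_r(\M)$; see \cite{PX2}. Matrices over $\M$, including rows and columns, are normed with the unnormalized trace ${\rm Tr}\otimes\tau$. By homogeneity, (2.3) and (2.4) hold for them as well.

\step{1. The matching number.} We claim that
\[
\nu(\pi)=\min\big(\fl{(d-1)/2},\ l+\nu(\pi')\big). \tag{2.5}
\]
The vertex $m_0$ is isolated, every left position is joined to every right position, and the graph induced on the longer part is $G(\pi')$. At most $l$ edges of a matching meet the shorter part. This gives the inequality ``$\le$''.

Conversely, the longer part has $l'=d-1-l\ge l$ vertices. Choose $s=\min(\nu(\pi'),\fl{(l'-l)/2})$ disjoint edges in it. At least $l$ of its vertices remain, and we match $l$ of them with the shorter part. The total $l+s$ is the right side of (2.5). By induction, $\nu(\pi)=\fl{\beta(\pi)}$.

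\step{2. An auxiliary sum.} Let $A\subset\{1,\dots,d\}$ have $k$ elements. For $m\in A$ let $x(1,m),\dots,x(n,m)$ be martingale differences for a filtration that {\it may depend on $m$}. For $m\notin A$ the index $i_m$ takes only the value $1$, and $x(1,m)$ is arbitrary. Suppose that $|x(i,m)|_{p_m}\le1$ and $\|b\|\le1$. Put
\[
S=\sum_{\vec i}b(\vec i)\,x(i_1,1)\cdots x(i_d,d),
\]
where all $n^k$ multi-indices are allowed. In steps 2--5 we prove that
\[
|S|_p\le(\rho n)^{k/4}, \tag{2.6a}
\]
\[
|S|_p\le C(d)\,(\rho+\ln n)^k\,n^{\fl{k/2}/2}. \tag{2.6b}
\]
For $k=0$ this is H\"older's inequality, so let $k\ge1$.

For (2.6a) we tensor with the conjugate algebra $(\overline\M,\bar\tau)$, a standard device of operator space theory \cite{Pbook}. Put $Z_m=\sum_ix(i,m)\otimes\overline{x(i,m)}$. For $m\in A$ the summands are martingale differences for the tensor product of the $m$-th filtration with its conjugate. Their norms are $|x(i,m)|_{p_m}^2\le1$, so $|Z_m|_{p_m}\le\sqrt{\rho n}$ by (2.3). For $m\notin A$ we have $|Z_m|_{p_m}\le1$. If $|w|_{p/(p-1)}\le1$, then
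\begin{align*}
|\tau(wS)|^2&\le\sum_{\vec i}\big|\tau\big(w\,x(i_1,1)\cdots x(i_d,d)\big)\big|^2\\
&=(\tau\otimes\bar\tau)\big((w\otimes\bar w)Z_1\cdots Z_d\big)\le(\rho n)^{k/2}.
\end{align*}
This proves (2.6a). For odd $k$ it exceeds the power in (2.6b) by $n^{1/4}$. The next three steps remove this excess.

\step{3. Factorization of the coefficients.} In the language of \cite{Pbook}, the following lemma estimates the norm of $b$ in a Haagerup tensor product of copies of $R_n\cap C_n$. We give a direct proof, using the parallel sum of quadratic forms \cite{AD}.

\step{Lemma 2.1.} {\it Let $b$ be a function on $\{1,\dots,n\}^k$ with $\|b\|\le1$, and let $D\ge n^k$. There are $D\times D$ matrices $B_i^m$ and vectors $u,v\in\mathbb C^D$ such that}
\[
b(\vec i)=u^TB^1_{i_1}\cdots B^k_{i_k}v,\qquad \|u\|\,\|v\|\le\sqrt{2(k+1)}\ n^{\fl{k/2}/2}, \tag{2.7}
\]
\[
\sum_i(B_i^m)^*B_i^m\le I,\qquad\sum_iB_i^m(B_i^m)^*\le I\qquad(1\le m\le k). \tag{2.8}
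\]

{\bf Proof of the lemma.} Let $H=\mathbb C^n$, with standard basis $e_i$, and $H^{\otimes0}=\mathbb C$. For $0\le m\le k$ define $T_m:H^{\otimes m}\to H^{\otimes(k-m)}$ by
\[
(T_mf)(i_{m+1},\dots,i_k)=\sum_{i_1,\dots,i_m}f(i_1,\dots,i_m)\,b(i_1,\dots,i_k).
\]
For $m\ge1$ and $f,f_i\in H^{\otimes(m-1)}$ we have
\[
\sum_i\|T_m(f\otimes e_i)\|^2=\|T_{m-1}f\|^2,\qquad
\Big\|T_m\sum_if_i\otimes e_i\Big\|^2\le n\sum_i\|T_{m-1}f_i\|^2. \tag{2.9}
\]
The second relation follows from the first by the Cauchy--Schwarz inequality. For $0\le s\le k-m$ and $f\in H^{\otimes m}$ put
\[
h_{m,s}(f)=\inf_{f=f'+f''}\big(n^{k-m-s}\|T_mf'\|^2+n^s\|f''\|^2\big),\qquad h_m=\sum_{s=0}^{k-m}h_{m,s}.
\]
Each $h_{m,s}$ is the square of a quotient of a Hilbertian seminorm. Hence $h_m$ is a nonnegative Hermitian quadratic form. Tensor the decompositions of $f$, or of the $f_i$, with $e_i$ and use (2.9). This gives
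\[
\sum_ih_{m,s}(f\otimes e_i)\le h_{m-1,s+1}(f),\qquad
h_{m,s}\Big(\sum_if_i\otimes e_i\Big)\le\sum_ih_{m-1,s}(f_i).
\]
After summation over $s$,
\[
\sum_ih_m(f\otimes e_i)\le h_{m-1}(f),\qquad
h_m\Big(\sum_if_i\otimes e_i\Big)\le\sum_ih_{m-1}(f_i). \tag{2.10}
\]
Let $H_m$ be the Hilbert space obtained from $(H^{\otimes m},h_m)$ by factoring out the null space. By (2.10), the maps $A_i^m:H_{m-1}\to H_m$, $f\mapsto f\otimes e_i$, are well defined. By (2.10) again, the column and the row formed by $A_1^m,\dots,A_n^m$ are contractions. Thus these maps satisfy (2.8).

At the two ends we have
\[
h_0(1)\le\sum_{s=0}^k\min(n^{k-s},n^s)\le(k+1)\,n^{\fl{k/2}},\qquad|T_kf|^2\le2h_k(f).
\]
The last inequality holds because $|T_kf|\le|T_kf'|+\|f''\|$. Finally,
\[
b(\vec i)=T_kA^k_{i_k}\cdots A^1_{i_1}1.
\]
Write this identity in orthonormal bases, pad the matrices with zeros, and transpose. Transposition interchanges the two conditions in (2.8). The lemma is proved.

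\step{4. The extreme exponents.} Let $q$ be the least even integer greater than $\max(\rho,\ln n)$, and let $D=n^d$. Since $\rho\ge2d$ by (1.3),
\[
2d<q\le2(\rho+\ln n),\qquad n^{1/q}\le e.
\]
The point $(1/p_1,\dots,1/p_d)$ lies in the simplex
\[
\Sigma=\Big\{\theta:\ \theta_m\ge1/q\ \mbox{ for all } m,\quad\sum_m\theta_m\le1/2\Big\}.
\]
Keep $q$ fixed. We show that if $\theta$ is a {\it vertex} of $\Sigma$ and $|x(i,m)|_{1/\theta_m}\le1$, then
\[
|S|_{1/(\theta_1+\dots+\theta_d)}\le C(d)\,q^k\,n^{\fl{k/2}/2}. \tag{2.11}
\]

Lemma 2.1 may be applied with the positions of $A$ listed in any order. For $m\notin A$ we take $B_1^m=I$. Put
\[
X_m=\sum_iB_i^m\otimes x(i,m),\qquad X_m'=\sum_i(B_i^m)^T\otimes x(i,m).
\]
Suppose $\theta_m=1/q$ and $m\in A$. The column with entries $B_i^m\otimes x(i,m)$ is the product of ${\rm diag}_i(I\otimes x(i,m))$ and the contractive column with entries $B_i^m\otimes1$. So its $L_q$ norm is at most $(nD)^{1/q}\le e^{d+1}$. The same holds for the row, and for the transposed matrices. By (2.4),
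\[
|X_m|_q,\ |X_m'|_q\le5e^{d+1}q. \tag{2.12}
\]
If $\theta_m=1/q$ and $m\notin A$, both norms are at most $D^{1/q}\le e^d$.

At the vertex $(1/q,\dots,1/q)$ we factorize in the natural order. Then $S=(u^T\otimes1)X_1\cdots X_d(v\otimes1)$, and (2.11) follows from (2.7), (2.12) and H\"older's inequality.

At any other vertex there is a position $a$ with
\[
\theta_a=\frac1r:=\frac12-\frac{d-1}q,\qquad\theta_m=\frac1q\quad(m\ne a).
\]
Here $2\le r\le q$, and we have to estimate $|S|_2$. We factorize in the order $1,\dots,a-1,d,d-1,\dots,a$, which puts the exceptional position at the end:
\[
b(\vec i)=u^TB^1_{i_1}\cdots B^{a-1}_{i_{a-1}}\,B^d_{i_d}\cdots B^a_{i_a}v.
\]
Then $S=\sum_{s=1}^Dz_sy_s$, where $z_s$ and $y_s$ are the entries of the two {\it rows}
\[
z=(u^T\otimes1)X_1\cdots X_{a-1},\qquad y=(v^T\otimes1)X_a'\cdots X_d'.
\]
If $a\in A$, then by (2.3) and (2.8)
\[
|(v^T\otimes1)X_a'|_r\le\sqrt r\,\Big(\sum_i\|B_i^av\|^2\Big)^{1/2}\le q\,\|v\|.
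\]
If $a\notin A$, this norm is at most $\|v\|$. Define $t\ge2$ by
\[
\frac1t=\frac1r+\frac{d-a}q=\frac12-\frac{a-1}q.
\]
With the convention $q/0=\infty$, H\"older's inequality and (2.12) give
\[
|z|_{q/(a-1)}\,|y|_t\le C(d)\,q^k\,\|u\|\,\|v\|. \tag{2.13}
\]

Let $y^c$ be the column with entries $y_s$. We have $(\sum_s|y_s|_t^t)^{1/t}\le|y|_t$: this is clear for $t=2$ and $t=\infty$, and follows in between by interpolation. Hence
\[
|y^c|_t=\Big|\sum_sy_s^*y_s\Big|_{t/2}^{1/2}\le\Big(\sum_s|y_s|_t^2\Big)^{1/2}\le D^{1/2-1/t}\,|y|_t\le e^{d^2}|y|_t.
\]
Since $|S|_2=|zy^c|_2\le|z|_{q/(a-1)}|y^c|_t$, the estimate (2.11) follows from (2.13) and (2.7).

\step{5. Interpolation.} Fix $b$ and the filtrations. For $m\in A$ let $\Delta_i^m$ be the difference $E_i-E_{i-1}$ for the $m$-th filtration. For $m\notin A$ let $\Delta_1^m$ be the identity. Consider the $d$-linear map
\[
\Phi(f_1,\dots,f_d)=\sum_{\vec i}b(\vec i)\,\big(\Delta^1_{i_1}f_1(i_1)\big)\cdots\big(\Delta^d_{i_d}f_d(i_d)\big)
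\]
on finite sequences, acting from $\prod_m\ell_\infty(L_{1/\theta_m})$ into $L_{1/(\theta_1+\dots+\theta_d)}$.

Each $\Delta_i^m$ has norm at most $2$. So at each vertex of $\Sigma$ the norm of $\Phi$ is at most $2^d$ times the right side of (2.11). By multilinear complex interpolation \cite[Theorem 4.4.1]{BL}, this norm is a logarithmically convex function of $\theta$. The same bound therefore holds on all of $\Sigma$. Taking $\theta_m=1/p_m$ and $f_m(i)=x(i,m)$, we obtain (2.6b).

\step{6. Induction over $d$.} We may assume $\mu_m(p_m)\le1$ for all $m$. Write $Q=\sum_jQ_j$, where $Q_j$ collects the terms with $i_{m_0}=j$, and let $b_j$ be the corresponding part of $b$. In $Q_j$ all factors except the one at $m_0$ are measurable with respect to $F(j-1)$. By the bimodule property of $E_{j-1}$, the $Q_j$ are martingale differences. Hence
\[
|Q|_p\le\sqrt\rho\,\Big(\sum_j|Q_j|_p^2\Big)^{1/2}. \tag{2.14}
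\]
We estimate $Q_j$ in two ways.

First, extend $b_j$ by zero and apply (2.6a), (2.6b) with $A=\{1,\dots,d\}\setminus\{m_0\}$. Together with (2.14) this gives
\[
U(\pi,n)\le\min\Big\{\rho^{d/2}n^{(d-1)/4},\ C(d)(\rho+\ln n)^dn^{\fl{(d-1)/2}/2}\Big\}. \tag{2.15}
\]

Second, fix $j$ and the collection $J$ of the $l$ indices in the shorter part. The corresponding portion of $Q_j$ is the product of $l+1$ fixed factors and one polynomial of the form (1.2), with order $\pi'$ and coefficients $b_{j,J}$. The exponents of the longer part satisfy (1.3) with a larger $p$, and their maximum is at most $\rho$. Take $U(\pi',n)$ for these exponents, with $U(\emptyset,n)=1$. By the H\"older and Cauchy--Schwarz inequalities,
\[
|Q_j|_p\le U(\pi',n)\sum_J\|b_{j,J}\|\le n^{l/2}\,U(\pi',n)\,\|b_j\|.
\]
Therefore
\[
U(\pi,n)\le\sqrt\rho\ n^{l/2}\,U(\pi',n). \tag{2.16}
\]
Comparing (2.15) and (2.16) with the recursions (2.1) and (2.5), we obtain (2.2a) and (2.2b) by induction. The theorem is proved.

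\step{7. Remark 2.1; absence of the logarithm.} If $\beta(\pi)$ is an integer, then (2.2a) already has the exponent $\nu(\pi)/2$. This happens in the following cases.

If $\nu(\pi)=(d-1)/2$, then $\beta(\pi)=\nu(\pi)$ by (2.1).

If $\nu(\pi)=0$, then $l=0$ at every stage of the recursion, and $\beta(\pi)=0$. These are the $2^{d-1}$ permutations that decrease to their minimum and then increase.

Let $d\le5$. For $d\le2$ we have $\beta=0$. For odd $d$, $\beta(\pi)$ is an integer whenever $\beta(\pi')$ is. For $d=4$ we have $l+\beta(\pi')\in\{0,1\}$. So $\beta(\pi)$ is always an integer.

\section{Case of different filtrations.}

Suppose now that each sequence $\xi(\cdot,m)$ satisfies (1.1) for its own filtration. Extend the sum (1.2) to all $\vec i\in\{1,\dots,n\}^d$, diagonals included. Let $U^*(d,n)$ be the least constant in the corresponding inequality (1.4).

\step{Theorem 3.1.} {\it Under condition (1.3),}
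\[
U^*(d,n)\le\min\Big\{(\rho n)^{d/4},\ C(d)\,(\rho+\ln n)^d\,n^{\fl{d/2}/2}\Big\}. \tag{3.1}
\]

{\bf Proof.} This is (2.6a), (2.6b) with $A=\{1,\dots,d\}$.

\step{Remark 3.1.} The exponent $\fl{d/2}/2$ is attained by real variables and indices $i_1<\dots<i_d$; see Theorem 5.1(b). So it is the exact price of dropping the common filtration from \cite[Theorem 2.1]{OS}. In particular, three factors cost the same power of $n$ as two.

\section{Exponential bounds for tails in the case of random matrices.}

Here the probability space and the filtration are the classical ones, and $\|\cdot\|_{op}$ is the operator norm.

\step{Theorem 4.1.} {\it Let $\xi(i,m)$ be $L\times L$ matrix martingale differences for a common filtration, with $\|\xi(i,m)\|_{op}\le1$ a.s. If $\|b\|\le1$, then for $x\ge2$}
\[
{\bf P}\Big(\|Q(\pi,n,b)\|_{op}>C(d)\,n^{\nu(\pi)/2}\,\big(x+\ln(nL)\big)^d\Big)\le e^{-x}. \tag{4.1}
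\]

{\bf Proof.} Take $p=x+\ln L$ and $p_m=dp$, and let $K$ be the right side of (2.2b). Then ${\bf E}\|Q\|_{op}^p\le L|Q|_p^p\le LK^p$. By Markov's inequality,
\[
{\bf P}(\|Q\|_{op}>eK)\le Le^{-p}=e^{-x}.
\]
This gives (4.1), because $\rho+\ln n\le d(x+\ln(nL))$.

\step{Remark 4.1; independent case.} Suppose that the collections of centered matrices $(\xi(i,1),\dots,\xi(i,d))$, $1\le i\le n$, are independent. Then a standard iteration gives $|Q|_p\le(p-1)^{d/2}\|b\|V$ for {\it every} $\pi$.

Indeed, fix the $s$ largest indices and group the terms by the next largest one. These groups are martingale differences for the natural filtration enlarged by the $s$ fixed collections. So (2.3) can be applied $d$ times, followed by H\"older's inequality.

Thus the powers of $n$ in Theorem 5.1(c) below need both dependence and noncommutativity.

\section{Lower estimates. Concluding remarks.}

{\bf A. The examples.}

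\step{Theorem 5.1.} {\it Assume (1.3), and put $N=\fl{n/d}$, $\nu=\nu(\pi)$.}

\vspace{1mm}
{\it (a) $U(\pi,n)\ge N^{\nu/2}$. This is achieved by a single sequence $\xi(i,m)=\xi(i)$ of symmetric permutation matrices, with a filtration of matrix subalgebras.}

\vspace{1mm}
{\it (b) $U^*(d,n)\ge N^{\fl{d/2}/2}$. This is achieved with coefficients supported on $i_1<\dots<i_d$, each $\xi(\cdot,m)$ being a sequence of independent random signs.}

\vspace{1mm}
{\it (c) Under the conditions of Theorem 4.1, with $L=N^\nu$, one can have $\|Q\|_{op}=N^{\nu/2}$ a.s. In the same example $|Q|_p=N^\delta\|b\|V$, where $\delta$ does not depend on $n$ and $\delta>0$ whenever $\nu>0$.}

\step{Proof.}

\step{0. The coefficients.} Fix a matching $\Lambda$ in $G(\pi)$ with $\nu$ edges, and let $R$ be the set of unmatched positions. For each edge $e=\{a<c\}\in\Lambda$ choose a position $m(e)$ as in (1.5). Put
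\[
i(j,m)=(\pi(m)-1)N+j,\qquad1\le j\le N,\quad1\le m\le d.
\]
Thus position $m$ uses the $\pi(m)$-th block of $N$ consecutive times.

Call $(j_1,\dots,j_d)\in\{1,\dots,N\}^d$ {\it admissible} if $j_a=j_c$ for all $\{a,c\}\in\Lambda$ and $j_m=1$ for all $m\in R$. There are $N^\nu$ admissible vectors. Let $b=N^{-\nu/2}$ at the corresponding points $(i(j_1,1),\dots,i(j_d,d))$, which lie in $I(\pi,n)$, and let $b=0$ elsewhere. Then $\|b\|=1$.

\step{1. Assertion (a).} Let $W=(\mathbb Z_2^N\times\mathbb Z_2^N)\rtimes\mathbb Z_2$. Denote by $u_j$ and $v_j$ the standard generators of the two copies of $\mathbb Z_2^N$, and by $\sigma$ the involution that exchanges them: $\sigma v_j\sigma=u_j$. Then
\[
u_j\,\sigma\,v_j=\sigma,\qquad1\le j\le N. \tag{5.1}
\]
In the finite group $\Gamma=W^\Lambda\times(\mathbb Z_2^N)^R$ define the involution $g_{i(j,m)}$ by its coordinates. The coordinate at an edge $e=\{a<c\}$ is
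\[
u_j\ \mbox{ if } m=a,\qquad\sigma\ \mbox{ if } m=m(e),\qquad v_j\ \mbox{ if } m=c,\qquad1\ \mbox{ otherwise}.
\]
The coordinate at $m'\in R$ is the $j$-th generator if $m=m'$, and $1$ otherwise. If $dN<n$, add $n-dN$ direct factors $\mathbb Z_2$ to $\Gamma$, and let $g_{dN+1},\dots,g_n$ be their generators.

Let $\Gamma_i$ be the subgroup generated by $g_1,\dots,g_i$. We claim that
\[
g_i\notin\Gamma_{i-1},\qquad1\le i\le n. \tag{5.2}
\]
This is clear if $i>dN$, or if $i=i(j,m)$ with $m\in R$. Let $i=i(j,a)$, where $e=\{a<c\}\in\Lambda$, and look at the coordinate $e$. Since $\pi(m(e))>\pi(a)$, the element $\sigma$ has not yet appeared there. So the projection of $\Gamma_{i-1}$ lies in the abelian group generated by $u_1,\dots,u_{j-1},v_1,\dots,v_N$. This group does not contain $u_j$. The case $i=i(j,c)$ is symmetric, and (5.2) follows.

Let $\lambda$ be the left regular representation of $\Gamma$ and $\tau$ the normalized trace. Let $\M$ and $F(i)$ be the linear spans of $\lambda(\Gamma)$ and $\lambda(\Gamma_i)$. Then $E_i\lambda(g)=\lambda(g)$ for $g\in\Gamma_i$, and $E_i\lambda(g)=0$ otherwise. By (5.2), the symmetric permutation matrices $\xi(i)=\lambda(g_i)$ are martingale differences. Moreover $V=1$.

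By (5.1), the product $g_{i(j_1,1)}\cdots g_{i(j_d,d)}$ is the same element $g$ for all admissible vectors. Therefore
\[
Q=N^{\nu/2}\lambda(g),\qquad|Q|_p=N^{\nu/2}. \tag{5.3}
\]
This proves (a) and completes the proof of (1.6).

\step{2. Assertion (b).} Let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs, with indices read modulo $n$. Put $\xi(i,m)=\varepsilon_i$ for odd $m$, and $\xi(i,m)=\varepsilon_{i-N}$ for even $m$. Consider the indices $i_m=(m-1)N+j_m$, $1\le j_m\le N$, with $j_1=j_2$, $j_3=j_4,\dots$, and with $j_d=1$ if $d$ is odd. The resulting $N^{\fl{d/2}}$ monomials coincide and have modulus $1$. Giving each of them the coefficient $N^{-\fl{d/2}/2}$ proves (b).

\step{3. Assertion (c).} We use the natural filtration of the same signs and the coefficients of step 0. Write $\varepsilon(j,m)=\varepsilon_{i(j,m)}$, and let ${\bf e}_{st}$ be the $N\times N$ matrix units. For $e=\{a<c\}\in\Lambda$ put
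\[
Y_e(j,m)=\begin{cases}
{\bf e}_{11},&m<a\ \mbox{ or }\ m>c,\\
{\bf e}_{1j},&m=a,\\
{\bf e}_{j1},&m=c,\\
\sum_{s=1}^N\varepsilon(s,a)\,\varepsilon(s,c)\,{\bf e}_{ss},&m=m(e),\\
I,&a<m<c,\ m\ne m(e).
\end{cases}
\]
Define
\[
\xi(i(j,m),m)=\varepsilon(j,m)\bigotimes_{e\in\Lambda}Y_e(j,m),
\]
and $\xi(i,m)=0$ for all other $i$. By (1.5), the tensor product depends only on signs from earlier blocks. So these are martingale differences of operator norm at most $1$.

For an admissible vector, the product of the matrices in the tensor factor $e$ is $\varepsilon(j_a,a)\varepsilon(j_c,c)\,{\bf e}_{11}$. This cancels the scalar signs at $a$ and $c$. Hence
\[
Q=N^{\nu/2}\prod_{m\in R}\varepsilon(1,m)\ \bigotimes_{e\in\Lambda}{\bf e}_{11},\qquad\|Q\|_{op}=N^{\nu/2}.
\]
Let $\kappa(m)$ be the number of edges $\{a<c\}\in\Lambda$ with $a<m<c$. A nonzero $\xi(i,m)$ is a partial isometry of rank $N^{\kappa(m)}$. So
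\[
\mu_m(p_m)=(N^{\kappa(m)}/L)^{1/p_m},\qquad|Q|_p=N^{\nu/2}L^{-1/p}.
\]
By (1.3), $|Q|_p/V=N^\delta$ with
\[
\delta=\sum_{\{a<c\}\in\Lambda}\Big(\frac12-\sum_{a<m<c}\frac1{p_m}\Big)\ \ge\sum_{\{a<c\}\in\Lambda}\Big(\frac1{p_a}+\frac1{p_c}\Big). \tag{5.4}
\]
The theorem is proved.

\vspace{2mm}
By (5.4) and Remark 2.1, the criterion $\nu(\pi)=0$ for boundedness in $n$ remains true when (1.4) is restricted to classical random matrices of arbitrary size.

\step{B. Symmetric coefficients.}

\vspace{2mm}
The coefficients in \cite{OS} are symmetric. This does not help here. Take one sequence $\xi(i)$ and a symmetric $b$, and sum $b(\vec i)\xi(i_1)\cdots\xi(i_d)$ over all pairwise distinct indices. For fixed exponents satisfying (1.3), the least constant in (1.4) for this sum is
\[
n^{\fl{(d-1)/2}/2+o(1)},\qquad n\to\infty.
\]
It has the exact order $n^{\fl{(d-1)/2}/2}$ if $d$ is odd or $d\le5$.

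For the upper bound, add the estimates of Theorem 2.1 over all $\pi$ and use Remark 2.1. For the lower bound, choose $\pi$ with its maximum in a middle position, so that $\nu=\fl{(d-1)/2}$. Extend the coefficients of example (a) by symmetry. Their norm becomes $\sqrt{d!}$. They are nonnegative, so the coefficient of the element $\lambda(g)$ from (5.3) is still at least $N^{\nu/2}$. The $L_2$ norm of the sum, and hence its $L_p$ norm, is at least this coefficient.

\step{C. Questions left open.}

\vspace{2mm}
We do not know whether a logarithmic factor is needed in (1.6) when $\beta(\pi)$ is not an integer. This first occurs for $d=6$, for example with $\pi=(1,2,6,3,5,4)$. The same question is open in (3.1) for odd $d\ge3$.

For classical random matrices and a fixed finite $p$, we have shown only that the growth exponent lies between the number $\delta$ of (5.4) and $\nu(\pi)/2$. With $p_m=dp$, these two bounds differ by at most $\nu(\pi)/p$.

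\end{document}
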